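# Exact minimax risk of uniform B-spline density estimators on bounded and semi-infinite domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimators of a density, or of its derivatives of order $n$, that are splines of order $r$ computed from the sample means of uniform B-splines of order $m\ge2$. The domain is the half-line, $\mathbb R^d$ or a bounded Lipschitz domain. The density has integer Sobolev smoothness $s$, where $\max(1,n,d/2)<s\le r$. We give explicit weights and a boundary correction of low rank, and we bound the integrated squared bias and variance. For sample size $N$ and knot spacing at least of order $N^{-1/(2s+d)}$, the bounds give the exact asymptotic minimax risk among all such estimators, linear or not. On bounded domains with $r=s$, this last statement is proved only for intervals, and for boxes when $n=0$, with knots on the boundary. The boundary enters the risk only through an upper limit on a cutoff frequency.

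*Keywords:* Asymptotic mean integrated squared error; Boundary correction; Minimax risk; Splines

*AMS Subject Classifications:* 62G07, 62C20, 41A15

## 1. Introduction

A B-spline density estimator reduces a large sample to the sample means of a moderate number of basis functions, after which the data may be discarded. Estimators of this kind were proposed by Gehringer and Redner [1], and their rates of convergence on $\mathbb R$ and $\mathbb R^d$ were found by Redner [2, 3].

Masri and Redner [4] corrected the estimator at the endpoints of an interval. For the $n$th derivative and knot spacing $h$, they obtained an integrated squared bias with leading term of order $h^4$ and the integrated variance
$$\frac{D_{m,n}+O(\sqrt h)}{Nh^{1+2n}}.$$
They left the multivariate boundary problem open.

Higher rates are available from spline projections [5] and from the dual and Galerkin estimators of refs. [6, 7]. For local polynomial estimators, pointwise minimax rates are known on very general domains [8, 9]. Exact minimax constants go back to Pinsker [10] and, for densities, to refs. [11, 12], but the estimators there have access to the whole sample. The effect of grouping on minimax risk was studied by Johnstone and Silverman [13]. Schwarz and Krivobokova [14] analysed spline smoothers with equidistant knots away from the boundary. To our knowledge, the smallest risk attainable by a B-spline density estimator with given knots has not been determined, even on the real line.

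In this paper we determine it, under the assumptions of section 3. In the setting of ref. [4], the same statistics then give an integrated squared bias $O(h^6)$ together with a smaller variance constant. On boxes with knots on the boundary, we keep the sharp bias bound of the projection estimator while lowering its variance constant. We also show that, on a coarse grid, the boundary can cause a first-order loss that no B-spline estimator avoids.

Several tools are borrowed. We decompose by frequency as in the theory of shift-invariant spaces [15]. The boundary correction is a finite-rank form of Parrott's completion theorem [16]; see ref. [17] for related matrix results. The lower bound uses Pinsker's Gaussian priors, arranged in blocks as in Golubev and Nussbaum [18].

Section 2 defines the estimator, and sections 3 and 4 state the results. Section 5 collects the lemmas. The bias, the variance and the minimax risk are treated in sections 6, 7 and 8, and section 9 is a short discussion.

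## 2. The weighted B-spline estimator with boundary correction

Let $\Omega\subset\mathbb R^d$ and the integers $m,r,n,s$ be as in section 3, and put $q=s-n$. We write $\nabla^jg$ for the array of all $d^j$ partial derivatives of order $j$, and $|g|_j=\|\nabla^jg\|_{L_2(\Omega)}$.

Let $\phi_m$ be the tensor product cardinal B-spline of order $m$, supported on $[0,m]^d$, and let $B_i^m(x)=\phi_m(x/h-i)$ for $i\in\mathbb Z^d$. The open cubes of the grid $h\mathbb Z^d$ are called *cells*, and a cell is *inner* if it lies in $\Omega$. We call $\Omega$ *fitted* if it is a product of intervals whose finite endpoints are multiples of $h$.

Let $\Lambda$ be the set of $i$ for which the support of $B_i^m$ contains an inner cell. Every other B-spline that meets $\Omega$ is added to a nearest one with index in $\Lambda$. This is a simple version of the extension used for web-splines [19]. The resulting functions $B_i$, $i\in\Lambda$, form a partition of unity on $\Omega$, have supports of diameter $O(h)$, and agree with $B_i^m$ on inner cells. On a fitted domain nothing is pooled.

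For a sample $X_1,\dots,X_N$ from a density $f$ on $\Omega$, define
$$\alpha_i=\frac1N\sum_{k=1}^NB_i(X_k),\qquad (Ag)_i=\int_\Omega gB_i,$$
so that $E\alpha=Af$. On a fitted interval, the $\alpha_i$ are the statistics of ref. [4].

Let $\mathcal S$ be the space of splines $u=\sum_ju_jB_j^r$ on $\Omega$ with $|u|_n<\infty$. A *B-spline estimator* is any measurable function of $\alpha$ with values in $\mathcal S$. The estimator of ref. [4] and the projection estimator are examples with $r=m$.

To define the weights, fix a cutoff $0<T\le\pi$. For $\omega\in[-\pi,\pi]^d$ and $k\in\mathbb Z^d$, put
$$\xi_k=\omega+2\pi k,\qquad z_k=\prod_{j:\,k_j\ne0}\frac{\omega_j}{\omega_j+2\pi k_j},\qquad t_k=1-\Big(\frac{|\xi_k|}T\Big)^{2q}.$$
Then $\hat\phi_m(\xi_k)=z_k^m\hat\phi_m(\omega)$, and
$$|z_k||\xi_k|\le|\omega|,\qquad \sum_kz_k^2=\prod_j\frac{(\omega_j/2)^2}{\sin^2(\omega_j/2)}.\tag{1}$$
The inequality holds coordinate by coordinate. For $0<|\omega|<T$, the following series therefore converge:
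$$P=\sum_k\frac{z_k^{2m}|\xi_k|^{-2n}}{t_k},\qquad Q=\sum_k\frac{z_k^{2r}|\xi_k|^{2s}}{t_k},\qquad R=\sum_k\frac{z_k^{m+r}}{t_k},$$
$$U=\sum_kz_k^{2m},\qquad U'=\sum_kz_k^{2r}|\xi_k|^{2n}.$$
The next theorem is proved in Appendix A.

**THEOREM 1** *If $0<|\omega|<T\le\pi$, then $P>0$, $R>0$ and $Q\ge0$. If also $T<\pi$ or $q\ge2$, then $Q>0$.*

We may now define the weight and the variance constant by
$$\gamma(\omega)=\frac1{R+T^{-q}\sqrt{PQ}},\qquad D(T)=\frac1{(2\pi)^d}\int_{|\omega|<T}\gamma^2UU'\,d\omega,\tag{2}$$
with $\gamma=0$ for $|\omega|\ge T$. For $a\in\ell_2(\Lambda)$ let
$$Ka=h^{-d}\sum_{j\in\mathbb Z^d}\sum_{i\in\Lambda}c_{j-i}a_iB_j^r,\qquad c_j=\frac1{(2\pi)^d}\int_{|\omega|<T}\frac{\gamma(\omega)e^{\mathrm ij\cdot\omega}}{\overline{\hat\phi_m(\omega)}\,\hat\phi_r(\omega)}\,d\omega.$$
The $c_j$ are real because $\gamma$ is even. The corrected estimator is
$$\hat f_C=K\alpha+\Gamma\alpha,$$
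where $\Gamma:\ell_2(\Lambda)\to\mathcal S$ is a linear map of finite rank. It is constructed in section 6 and depends on neither $f$ nor the sample.

The admissible cutoffs depend on the domain. Let $\rho'_h$ and $\rho''_h$ be the least constants such that, for $g\in H^s(\Omega)$,
$$|g|_n\le\rho_h'|g|_s\quad\text{whenever }Ag=0,\qquad\qquad\inf_{u\in\mathcal S}|g-u|_n\le\rho''_h|g|_s.$$
The first measures what the statistics miss, and the second what the splines cannot represent. Define
$$T_h=\min\big\{\pi,\ h\max(\rho'_h,\rho''_h)^{-1/q}\big\}.$$

## 3. Assumptions and main results

The following assumptions are in force throughout.

**ASSUMPTION 1** *The integers $m,r,n,s$ satisfy $m\ge2$, $n\ge0$ and $\max(1,n,d/2)<s\le r$.*

**ASSUMPTION 2** *$\Omega$ is $(0,\infty)$, $\mathbb R^d$, or a bounded connected Lipschitz domain in $\mathbb R^d$.*

We take $h$ sufficiently small and write $\delta=h^{1/(d+1)}$. In Theorems 2 and 3, $T_0\le T\le T_h$ for a fixed $T_0>0$, and $C$ depends only on $\Omega,m,r,n,s,T_0$.

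**THEOREM 2** *There is a correction $\Gamma$ of rank at most $C\delta h^{-d}$ such that, for every density $f\in H^s(\Omega)$, the integrated squared bias satisfies*
$$|E\hat f_C-f|_n^2\le(1+C\delta)\Big(\frac hT\Big)^{2q}|f|_s^2.$$
*On a fitted interval, bounded or semi-infinite, the factor $1+C\delta$ can be omitted and the rank is at most $s$ per endpoint. On $\mathbb R^d$ the factor can be omitted with $\Gamma=0$.*

**THEOREM 3** *If also $\nabla f\in L_1(\Omega)$, the integrated variance of the same estimator satisfies*
$$E|\hat f_C-E\hat f_C|_n^2\le\frac{D(T)+C\delta(\|f\|_\infty+\|\nabla f\|_1)}{Nh^{d+2n}}.$$
*On a fitted interval or on $\mathbb R^d$, $\delta$ can be replaced by $h$.*

Fix $L,L'>0$. Let $\mathcal F$ be the class of densities $f\in H^s(\Omega)$ with $|f|_s^2\le L$. When $\Omega$ is unbounded we also require $\|\nabla f\|_1\le L'$.

**THEOREM 4** *Let $N\to\infty$ and $h\to0$ with $\liminf Nh^{2s+d}>0$. If $\Omega$ is bounded and $r=s$, suppose further that $\Omega$ is fitted and that $d=1$ or $n=0$. Then*
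$$\inf_{\hat f}\sup_{f\in\mathcal F}E|\hat f-f|_n^2=(1+o(1))\min_{0<T\le T_h}\left\{L\Big(\frac hT\Big)^{2q}+\frac{D(T)}{Nh^{d+2n}}\right\},\tag{3}$$
*where the infimum is over all B-spline estimators. It is attained asymptotically by $\hat f_C$ with a minimizing $T$.*

We shall see that $D(T)\to0$ as $T\to0$ and that $T_h$ is bounded away from zero. Theorems 2 and 3 therefore give the following result under the hypotheses of ref. [4].

**COROLLARY 1** *Let $\Omega$ be a fitted interval, let $m\ge n+2$, and let $f^{(k)}\in L_1\cap L_2$ for $k\le n+3$. Take $s=n+3$, $r=\max(m,s)$ and a sufficiently small fixed $T$. Then $\hat f_C^{(n)}$ has integrated squared bias $O(h^6)$ and integrated variance at most $(D(T)+O(h))/(Nh^{1+2n})$, where $D(T)<D_{m,n}$.*

## 4. Auxiliary results

The next two theorems describe the quantities in equation (3). They are proved in Appendices B and A, respectively.

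**THEOREM 5**

(i) *$\liminf_{h\to0}T_h>0$.*

(ii) *$T_h=\pi$ if $\Omega=\mathbb R^d$, or if $\Omega$ is fitted, $n=0$ and $m\ge s$.*

(iii) *On $(0,\infty)$, $T_h$ does not depend on $h$. It is less than $\pi$ when $m=s=2$ and $n=1$.*

**THEOREM 6** *Let*
$$D_\infty(T)=(2\pi)^{-d}\int_{|\omega|<T}|\omega|^{2n}\big(1-(|\omega|/T)^q\big)^2d\omega.$$
*For $T\le T_1<\pi$, with $C$ depending only on $d$ and $T_1$,*
$$1<\frac{D(T)}{D_\infty(T)}\le1+CT^2\Big(\frac T{2\pi-T}\Big)^{2\min(m-1,\,r-s)}.$$

Write $\ell=LNh^{2s+d}$. After multiplication by $Nh^{d+2n}$, the quantity minimized in (3) is $\ell T^{-2q}+D(T)$. For small $\ell$ the constraint $T\le T_h$ is inactive, so the asymptotic risk is the same as on $\mathbb R^d$. For large $\ell$, the example in Theorem 5(iii) has a strictly larger risk on the half-line than on the line.

Pinsker's expression for unrestricted estimators is $\min_{T>0}\{\ell T^{-2q}+D_\infty(T)\}$. Let $T_P$ be its minimizer, and take $n=0$ on a fitted domain. If $T_P<\pi$, the relative excess of (3) over Pinsker's value decreases exponentially in $m=r$. If $T_P>\pi$, it stays bounded away from zero for all orders.

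Finally, let $n=0$ and $r=m$ on a bounded fitted box. The projection estimator has the asymptotically sharp bias bound $(h/\pi)^{2s}|f|_s^2$, and its integrated variance at the uniform density is asymptotic to $1/(Nh^d)$. Our estimator with $T=\pi$ has the same leading bias bound. Here $P=R$ and $T^{-2s}Q=R-U$, so its variance constant is
$$D(\pi)=(2\pi)^{-d}\int_{|\omega|<\pi}\big(1-\sqrt{1-U/R}\big)^2d\omega.$$
This is less than the volume of a ball of diameter one, and hence less than $1$. For $d=1$ and $s=2$ it tends to $8/15$ as $m\to\infty$.

## 5. Preliminary theorems and lemmas

We use two published results.

**THEOREM 7** [20, Theorem 1] *On a bounded interval, the $L_2$ distance from $g\in H^l$ to the maximally smooth splines of any order at least $l$, with knot spacing $h$, is at most $(h/\pi)^l\|g^{(l)}\|_2$.*

A weak limit extends this to the half-line. For $d=1$ we may apply it to $g^{(n)}$. On boxes we use $I-\prod_j\Pi_j\le\sum_j(I-\Pi_j)$ for the commuting projections in the coordinate directions. Thus
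$$\rho_h''\le(h/\pi)^q\quad\text{if $\Omega$ is fitted and either $d=1$ or $n=0$.}\tag{4}$$

**THEOREM 8** (Prokhorov; see [21, Theorem 2.2]) *If a law on $\mathbb R^p$ has finite second moments and some convolution power of it has an absolutely continuous component, then the central limit theorem for this law holds in total variation.*

Put $W=\nabla^n\mathcal S$. This is a closed subspace of $L_2$, by the Poincaré inequality and the fact that $\mathcal S$ is locally finite dimensional.

The B-splines that meet a cell are linearly independent on it. So for each $i\in\Lambda$ there is a smooth $\psi_i$, compactly supported in an inner cell of the support of $B_i^m$, with $\int\psi_iB_j=\delta_{ij}$. Up to translation and scaling, finitely many such functions suffice. With $\Psi a=\sum a_i\psi_i$ we have
$$A\Psi=I,\qquad|\Psi a|_j\le Ch^{-j-d/2}\|a\|\quad(j\le s),\qquad\|Ag\|\le Ch^{d/2}|g|_0.\tag{5}$$

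**LEMMA 1** *If $Ag=0$, then $|g|_j\le Ch^{s-j}|g|_s$ for $j\le s$. Also $\rho_h''\le Ch^q$. If $r>s$, then $\operatorname{dist}(\nabla^ng,W)=o(h^q)$ for each fixed $g\in H^s$.*

*Proof* There is a linear extension $g\mapsto\tilde g$ with $\|\nabla^s\tilde g\|_{L_2(\mathbb R^d)}\le C|g|_s$. On the half-line use reflection. On a bounded domain, subtract the projection of $g$ on the polynomials of degree less than $s$, apply a Sobolev extension, and add the polynomial back.

Each cell that meets $\Omega$ lies in a grid cube of side $Ch$ which also contains the supports of an $s\times\dots\times s$ array of unpooled B-splines supported in $\Omega$. A polynomial $p$ of degree less than $s$ that is orthogonal to this array vanishes, because $i\mapsto\int pB_i^m$ is a polynomial of the same degree as $p$. The Bramble–Hilbert lemma for $\tilde g$, summed over these cubes, gives the first assertion.

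The standard spline approximation bound is $Ch^{l-n}\|\nabla^l\tilde g\|$ for $n<l\le r$ [19]. Taking $l=s$ gives the second assertion. Taking $l=s+1$ gives the third for smooth $g$, and density gives it in general. ■

For fixed $\omega$, define on $\ell_2(\mathbb Z^d)$
$$\Sigma=\operatorname{diag}(\sigma_k),\quad\sigma_k=|\xi_k|^{-q},\quad v_k=z_k^m|\xi_k|^{-s},\quad w_k=z_k^r|\xi_k|^n,\quad F_\omega=\Sigma-\gamma\,wv^{\mathsf T}.$$
Put $\beta=T^{-q}$, and note that $\|w\|^2=U'$.

**LEMMA 2** *For $\omega\ne0$, $\|F_\omega\|\le\beta$. If $0<|\omega|<T$, then $|1-\gamma|\le(|\omega|/T)^q$.*

*Proof* The case $|\omega|\ge T$ is immediate. Otherwise $\sigma_0>\beta>\sigma_k$ for all $k\ne0$. With $M=(\Sigma^2-\beta^2)^{-1}$ we have $P=v\cdot Mv$, $Q=w\cdot Mw$ and $R=v\cdot M\Sigma w$. Set
$$x^*=M(\sqrt P\,\Sigma w+\beta\sqrt Q\,v),\qquad y^*=M(\beta\sqrt P\,w+\sqrt Q\,\Sigma v).$$
By (2), $v\cdot x^*=\sqrt P/\gamma$ and $w\cdot y^*=\sqrt Q/\gamma$. It follows that
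$$F_\omega x^*=\beta y^*,\qquad F_\omega^{\mathsf T}y^*=\beta x^*.\tag{6}$$
The form $\beta^2\|x\|^2-\|F_\omega x\|^2$ is therefore unchanged when a multiple of $x^*$ is added to $x$. Since $v\cdot x^*\ne0$, we may assume $v\cdot x=0$. Then $F_\omega x=\Sigma x$, and the Cauchy–Schwarz inequality gives
$$v_0^2x_0^2\le\sum_{k\ne0}\frac{v_k^2}{\beta^2-\sigma_k^2}\ \sum_{k\ne0}(\beta^2-\sigma_k^2)x_k^2.$$
Because $P>0$, the first sum is less than $v_0^2/(\sigma_0^2-\beta^2)$. Hence $\|\Sigma x\|\le\beta\|x\|$. The second assertion follows from $(F_\omega)_{00}=\sigma_0(1-\gamma)$. ■

In particular, $\gamma^2UU'$ is bounded uniformly in $\omega$ and $T$. So $D$ is continuous on $(0,\pi]$ and $D(0+)=0$.

**LEMMA 3** *For $0<|\omega|<T<\pi$, let*
$$x=\Big(\frac{\gamma^3UU'}{\beta\sqrt{PQ}}\Big)^{1/2}x^*,\qquad\iota=\frac{(v\cdot x)^2}U,\qquad\eta=\frac{(w\cdot\Sigma x)^2}{U'}.$$
*Then*
$$\|\Sigma x\|^2-\eta+\frac\eta{1+\iota}=T^{-2q}\|x\|^2+\gamma^2UU'.\tag{7}$$
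*The function $\mathcal E(T)=(2\pi)^{-d}\int_{|\omega|<T}\|x\|^2d\omega$ is continuous on $(0,\pi)$, and $\mathcal E(0+)=0$.*

*Proof* The left side of (7) is the minimum over $c$ of
$$J(c)=\|\Sigma x-c(v\cdot x)w\|^2+c^2UU'.$$
By (6) and the normalization of $x$, we have $J'(\gamma)=0$, and $J(\gamma)$ is the right side of (7).

Now let $c$ be the weight for the cutoff $\pi$. Lemma 2 gives $J(c)\le\pi^{-2q}\|x\|^2+C$. Comparison with $J(\gamma)$ yields $\|x\|^2\le C/(T^{-2q}-\pi^{-2q})$. Since $x$ is continuous in $(\omega,T)$, the assertions about $\mathcal E$ follow by dominated convergence. ■

**LEMMA 4** *For every $\Omega$, $|Ka|_n\le Ch^{-n-d/2}\|a\|$. If $\Omega=\mathbb R^d$, then*
$$|g-KAg|_n\le(h/T)^q|g|_s,$$
*and the function $x\mapsto h^{d+2n}|K(B_i^m(x))_i|_n^2$ is bounded by $C$ and has mean $D(T)$ on each cell.*

*Proof* By scaling, take $h=1$. The first bound holds because the Fourier series of $(c_j)$ is bounded. On $\mathbb R^d$, Poisson summation gives
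$$\widehat{KAg}(\xi_k)=\gamma z_k^r\sum_lz_l^m\hat g(\xi_l).$$
So $F_\omega$ maps the sequence $|\xi_k|^s\hat g(\xi_k)$ to the sequence $|\xi_k|^n(\hat g-\widehat{KAg})(\xi_k)$. Lemma 2 and Plancherel's theorem give the second bound. In the same way,
$$|K(B_i^m(x))_i|_n^2=(2\pi)^{-d}\int_{|\omega|<T}\gamma^2U'\Big|\sum_lz_l^me^{-\mathrm i\xi_l\cdot x}\Big|^2d\omega.$$
The last factor is bounded and has mean $U$ on each cell. ■

The next lemma supplies the boundary correction.

**LEMMA 5** *Let $F:X\to Y$ be a bounded operator between separable Hilbert spaces. Let $X_0\subset X$ and $W\subset Y$ be closed subspaces, and let $p$ be a continuous Hilbert seminorm on $X$. Suppose that*

(a) *$\|Fx\|\le p(x)$ on $X_0$;*

(b) *$\operatorname{dist}(Fx,W)\le p(x)$ on $X$;*

(c) *$\|Fx\|\le p(x)$ on a subspace of codimension at most $\kappa<\infty$.*

*Then there is a bounded $\Delta:X\to W$, of rank at most $\kappa$ and zero on $X_0$, such that $\|(F-\Delta)x\|\le p(x)$ on $X$.*

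*Proof* Give $X$ the equivalent norm $\|x\|_\varepsilon^2=p(x)^2+\varepsilon\|x\|^2$. Then $p\le c\|\cdot\|_\varepsilon$ for some $c<1$. By (a) and (b), the form
$$\mathcal Q(x,y)=\|x\|_\varepsilon^2+\|y\|^2-2\langle Fx,y\rangle$$
is coercive on $X_0\times Y$ and on $X\times W^\perp$. By (c), it is not negative definite on any subspace of dimension $\kappa+1$.

For $(x,y)\in X_0^\perp\times W$, minimize $\mathcal Q(x+x_0,y+y_0)$ over $(x_0,y_0)\in X_0\times W^\perp$. The minimizer is linear in $(x,y)$. The minimum is a bounded quadratic form, coercive in each variable when the other is zero. It can thus be written as
$$\|M_1x\|_\varepsilon^2+\|M_2y\|^2-2\langle ZM_1x,M_2y\rangle,$$
with $M_1,M_2$ positive and invertible. This form too is not negative definite on any subspace of dimension $\kappa+1$. Hence the spectral projection $\Pi$ of $Z^*Z$ for $(1,\infty)$ has rank at most $\kappa$.

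Let $\Delta_\varepsilon$ equal $M_2Z\Pi M_1$ on $X_0^\perp$ and zero on $X_0$. Replacing $F$ by $F-\Delta_\varepsilon$ adds to $\mathcal Q$ a term that does not involve $(x_0,y_0)$, and so replaces $Z$ by the contraction $Z(I-\Pi)$. The new form is nonnegative, which means that $\|(F-\Delta_\varepsilon)x\|\le\|x\|_\varepsilon$.

The $\Delta_\varepsilon$ are uniformly bounded as $\varepsilon\to0$. Any weak operator limit has the required properties, since such limits do not increase rank. ■

The last three lemmas are used only for the lower bound.

**LEMMA 6** *Let $O$ be a bounded connected open set, and let $B:O\to\mathbb R^p$ be continuous and polynomial on each cell. Let $\mu$ be the law of $B(X)$ for $X$ uniform on $O$. Suppose that the laws $\mu_l$ are carried by a fixed bounded subset of the affine hull of $B(O)$, that $\mu_l\ge c\mu$ for a fixed $c\in(0,1)$, and that their covariances converge to $\mathsf C$. If $N_l\to\infty$, then the centered sum of $N_l$ independent draws from $\mu_l$, divided by $\sqrt{N_l}$, converges in total variation to $\mathcal N(0,\mathsf C)$.*

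*Proof* Translate so that the affine hull is a linear space, and work in that space. A linear functional that annihilates all partial derivatives of $B$ is constant on $B(O)$, so these derivatives span the space. For some $k$, the map $(x_1,\dots,x_k)\mapsto\sum B(x_j)$ is therefore a submersion on an open set. Thus Theorem 8 applies to $\mu$.

Write $\mu_l=c\mu+(1-c)\mu_l'$. With probability tending to one, at least $\lfloor cN_l/2\rfloor$ draws come from $\mu$. So, up to $o(1)$ in total variation, the normalized sum is a fixed nondegenerate Gaussian vector plus an independent vector. Such sums have equicontinuous densities, and they converge weakly to $\mathcal N(0,\mathsf C)$ by Lindeberg's theorem. The densities then converge pointwise, and Scheffé's lemma completes the proof. ■

In Lemma 7 the knot spacing is $1$ and the domain is $\Box=(0,b)^d$. We write $\Pi$ for the orthogonal projection on the splines of order $m$ on $\Box$, and $\Pi'$ for the orthogonal projection on the $n$th gradients of the splines of order $r$.

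**LEMMA 7** *Let $T<\pi$ and $\varepsilon>0$. For some integer $b$ there are finitely many $\varphi_\omega\in H^s$, compactly supported in $\Box$ and with integral zero, and orthonormal $y_\omega$ in the range of $\Pi'$, such that $\sum_\omega|\varphi_\omega|_s^2\le b^d(\mathcal E(T)+\varepsilon)$ and*
$$\sum_\omega\left\{\|(I-\Pi')\nabla^n\varphi_\omega\|^2+\frac{\langle y_\omega,\nabla^n\varphi_\omega\rangle^2}{1+\|\Pi\varphi_\omega\|^2}\right\}\ge b^d\big(T^{-2q}\mathcal E(T)+D(T)-\varepsilon\big).\tag{8}$$

*Proof* The functions $e_\xi(t)=b^{-d/2}(\cos\xi\cdot t+\sin\xi\cdot t)$, with $\xi\in(2\pi/b)\mathbb Z^d$, are orthonormal on $\Box$. As $\omega$ runs over the lattice points in $[-\pi,\pi)^d$, the sums $\sum_kz_k^me_{\xi_k}$ form an orthogonal basis of the periodic splines of order $m$. The same holds for order $r$.

Now restrict $\omega$ to a fixed compact annulus in $\{0<|\omega|<T\}$. With $x$ as in Lemma 3, put
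$$p_\omega=\sum_kx_k|\xi_k|^{-s}e_{\xi_k},\qquad y_\omega=(U')^{-1/2}\,\nabla^n\sum_kz_k^re_{\xi_k}.$$
Then $|p_\omega|_s^2=\|x\|^2$. If we use $p_\omega$ and the projections on periodic splines in (8), each summand becomes the left side of (7). The two sums, divided by $b^d$, are then Riemann sums. They satisfy the required bounds with $\varepsilon/2$ when the annulus and $b$ are large enough.

The periodic spline spaces have codimension $O(b^{d-1})$ in the full ones, and both $\{p_\omega\}$ and $\{\nabla^np_\omega\}$ are bounded orthogonal families. By Bessel's inequality, passing to $\Pi$ and $\Pi'$ changes the sum in (8) by $O(b^{d-1})$.

Finally, take $\chi\in C_c^\infty(\Box)$ equal to $1$ off the boundary cells, with derivatives bounded independently of $b$. Let $\varphi_\omega=\chi(p_\omega-c_\omega)$, where the constant $c_\omega$ makes the integral zero. We have $\int p_\omega=0$, and the $H^s$ norm of $p_\omega$ on each cell is $O(b^{-d/2})$. Hence $\|\varphi_\omega-p_\omega\|_{H^s}=O(b^{-1/2})$, and this last replacement changes both sums by $O(b^{d-1/2})$. ■

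**LEMMA 8** *Assume the hypotheses of Theorem 4, let $T_h\to T_*$, and let $\varepsilon>0$. Along a subsequence there are $g_h\in H^s$ with $|g_h|_s=1$, $\int g_h=0$ and $\|g_h\|_\infty\to0$, for which one of the following holds.*

(I) *$Ag_h=0$ and $|g_h|_n^2\ge(1-\varepsilon)(h/T_*)^{2q}$. The support of $g_h$ has diameter $O(h)$, and it lies within $O(h)$ of the origin if $\Omega$ is unbounded.*

(II) *$\Omega$ is bounded and $\operatorname{dist}(\nabla^ng_h,W)^2\ge(1-\varepsilon)(h/T_*)^{2q}$.*

*Proof* Let $g=\chi(x)\sin\pi(x_1/h-m/2)$ with a fixed nonzero $\chi\in C_c^\infty(\Omega)$. The sine is odd about the center of each B-spline, so $(Ag)_i=O(h^{d+1})$ and $|\Psi Ag|_j=O(h^{1-j})$. Testing with $g-\Psi Ag$ gives
$$\liminf\rho'_h/h^q\ge\pi^{-q}.$$
Along a subsequence, therefore, either $\rho_h'/h^q\to T_*^{-q}$, or $\rho_h''/h^q\to T_*^{-q}>\pi^{-q}$.

In the first case take $g$ nearly extremal for $\rho_h'$, with $Ag=0$ and $|g|_s=1$. We localize it by the IMS method of spectral theory. Choose smooth $\chi_\nu$ with $\sum\chi_\nu^2=1$, bounded overlap, supports of diameter $O(b'h)$, and $|\nabla^j\chi_\nu|\le C(b'h)^{-j}$. Put
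$$g_\nu=\chi_\nu g-\Psi A(\chi_\nu g).$$
Since $Ag=0$ and $\chi_\nu$ varies by $O(1/b')$ on the support of each $B_i$, we have $\sum_\nu\|A(\chi_\nu g)\|^2\le Ch^d|g|_0^2/b'^2$. The Leibniz rule, (5) and Lemma 1 now give
$$\sum_\nu\|\nabla^jg_\nu-\chi_\nu\nabla^jg\|^2\le Ch^{2(s-j)}/b'^2,\qquad j=n,s.$$
So some $\nu$ has
$$\frac{|g_\nu|_n}{|g_\nu|_s}\ge\frac{|g|_n-Ch^q/b'}{1+C/b'}.$$
Fix $b'$ large and normalize this $g_\nu$ to obtain $g_h$. If $\Omega$ is unbounded, do this for one value of $h$ and obtain the other $g_h$ by dilation. The integral of $g_h$ vanishes because $\sum B_i=1$. Also $\|g_h\|_\infty\to0$ by the Gagliardo–Nirenberg inequality, since $|g_h|_0\le Ch^s$ and $2s>d$.

In the second case, (4) and Lemma 4 show that $\Omega$ is bounded and $r>s$. Take nearly extremal functions $\bar g_h$ for $\rho''_h$, with $|\bar g_h|_s=1$ and orthogonal to the polynomials of degree less than $s$. A subsequence converges to some $g$, weakly in $H^s$ and uniformly. Then $\bar g_h-g$ has integral zero and $\limsup|\bar g_h-g|_s\le1$. By Lemma 1,
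$$\operatorname{dist}(\nabla^n(\bar g_h-g),W)=(1+o(1))\rho_h''.$$
This forces $|\bar g_h-g|_s\to1$, and normalizing gives (II). ■

## 6. Integrated squared bias

*Proof of Theorem 2* We apply Lemma 5 with $X=H^s(\Omega)$, $X_0=\ker A$ and
$$Fg=\nabla^n(g-KAg).$$
Since $T\le T_h$, conditions (a) and (b) hold for $p(g)=(h/T)^q|g|_s$. It remains to verify (c).

*Fitted intervals.* Suppose that $g,\dots,g^{(s-1)}$ vanish at the endpoints. The extension of $g$ by zero lies in $H^s(\mathbb R)$ and has the same B-spline moments, so Lemma 4 gives $\|Fg\|\le p(g)$. These are $s$ conditions per endpoint. On $\mathbb R^d$ no conditions are needed.

*General bounded domains.* Cover the points within $3\sqrt d\,h$ of $\partial\Omega$ by cubes from a grid of side $\delta h$. This takes $O(\delta^{-d}h^{1-d})=O(\delta h^{-d})$ cubes. Require the extension $\tilde g$ of Lemma 1 to be orthogonal, on each cube, to the polynomials of degree less than $s$. By the Poincaré inequality, the $L_2$ norm of $\nabla^jg$ on this layer is then at most $C(\delta h)^{s-j}|g|_s$.

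Choose a smooth $\chi$ with $0\le\chi\le1$ and $|\nabla^j\chi|\le Ch^{-j}$, equal to $0$ within $\sqrt d\,h$ of $\partial\Omega$ and to $1$ outside the layer. By the Leibniz rule,
$$|\chi g|_s\le(1+C\delta)|g|_s,\qquad|(1-\chi)g|_j\le C\delta h^{s-j}|g|_s\quad(j<s).$$
The function $\chi g$ is supported on inner cells, so Lemma 4 gives $\|F(\chi g)\|\le(h/T)^q|\chi g|_s$. By Lemma 4 and (5),
$$\|F((1-\chi)g)\|\le|(1-\chi)g|_n+Ch^{-n}|(1-\chi)g|_0\le C\delta h^q|g|_s.$$
Thus (c) holds with $\kappa\le C\delta h^{-d}$ after $p$ is multiplied by $1+C\delta$.

*The correction.* Let $\Delta$ be given by Lemma 5. It vanishes on $\ker A$, so $\Delta=\Delta\Psi A$. Choose $\Gamma:\ell_2(\Lambda)\to\mathcal S$ of rank at most $\kappa$ with $\nabla^n\Gamma=\Delta\Psi$. Then
$$\nabla^n(f-E\hat f_C)=(F-\Delta)f,$$
and the theorem follows. ■

## 7. Integrated variance

*Proof of Theorem 3* We treat the uncorrected part first. Its integrated variance is at most
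$$\frac1N\int_\Omega f(x)\,|K(B_i(x))_i|_n^2\,dx.$$
On each inner cell, replace $f$ by its mean. The total $L_1$ error is at most $Ch\|\nabla f\|_1$. The rest of $\Omega$ has volume $O(h)$. By Lemma 4, the expression above is therefore at most
$$\frac{D(T)+Ch(\|f\|_\infty+\|\nabla f\|_1)}{Nh^{d+2n}}.$$

Next put $K'=\nabla^nK$ and $\Gamma'=\nabla^n\Gamma$. By (5) and Lemmas 4 and 5,
$$\|\Gamma'a\|\le\|F\Psi a\|+p(\Psi a)\le|\Psi a|_n+|Ka|_n+Ch^q|\Psi a|_s\le Ch^{-n-d/2}\|a\|.$$
The covariance operator $\mathsf C$ of $\alpha$ has norm at most $C\|f\|_\infty h^d/N$, because $\int(\sum a_iB_i)^2\le Ch^d\|a\|^2$.

The integrated variance of $\hat f_C$ is the trace of $(K'+\Gamma')\mathsf C(K'+\Gamma')^*$. Each of the three terms containing $\Gamma'$ has rank at most $\kappa$ and norm at most $C\|f\|_\infty/(Nh^{2n})$. Together they contribute at most $C\kappa\|f\|_\infty/(Nh^{2n})$. The bounds on $\kappa$ in Theorem 2 complete the proof. ■

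## 8. Minimax risk

*Proof of Theorem 4* Put $\ell_N=LNh^{2s+d}$. Both $\ell_N$ and, by Lemma 1, $T_h$ are bounded away from zero. Hence so is the minimizer in (3). By the Sobolev inequalities and the definition of $\mathcal F$, $\|f\|_\infty$ and $\|\nabla f\|_1$ are bounded on $\mathcal F$. Theorems 2 and 3 now give the upper bound.

For the lower bound, let $\mathcal R_N$ denote the left side of (3). We may pass to subsequences, so assume that $T_h\to T_*$ and $\ell_N\to\ell\in(0,\infty]$. Note that $Nh^d\to\infty$. Until the last paragraph we take $\ell<\infty$.

*Step 1: Reduction.* It suffices to show that, whenever $T<\pi$, $\lambda>0$ and $\mathcal E(T)+\lambda<\ell$,
$$\liminf Nh^{d+2n}\mathcal R_N\ge T^{-2q}\mathcal E(T)+D(T)+\lambda T_*^{-2q}.\tag{9}$$
Indeed, let $T_1$ be the largest number in $(0,T_*]$ such that $\mathcal E<\ell$ on $(0,T_1)$. By Lemma 3, either $T_1=T_*$ or $\mathcal E(T_1)=\ell$. Let $\lambda\uparrow\ell-\mathcal E(T)$ and then $T\uparrow T_1$. In both cases the right side of (9) tends to $\ell T_1^{-2q}+D(T_1)$, which is at least the required minimum.

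*Step 2: The prior.* Fix $\varepsilon>0$ with $\mathcal E(T)+\lambda+\varepsilon<\ell$. Take $b$ and the $\varphi_\omega$ from Lemma 7, and $g_h$ from Lemma 8.

Choose a smooth density $f_0$ that equals a constant $c_0$ on a bounded set $G$ with $c_0|G|\ge1-\varepsilon$. If $\Omega$ is bounded, take the uniform density and $G=\Omega$. Otherwise take $G$ to be the part of $\Omega$ in a large cube centered at the origin. By dilation, $|f_0|_s$ and $\|\nabla f_0\|_1$ can then be made as small as we wish.

In case (I), let $O_1=\{g_h\ne0\}$. For each $B_i$ that meets $O_1$, select an inner cell in the support of $B_i^m$. Since $\Omega$ is Lipschitz, these cells lie in a connected open set $O_2\subset\Omega$ of diameter $O(h)$, made of cubes from a fixed refinement of the grid. Put $O=O_1\cup O_2$.

The *blocks* are the cubes $bh(\nu+(0,1)^d)$, $\nu\in\mathbb Z^d$, that lie in $G$. In case (I) we omit the boundedly many that meet $O$. There are $(1+o(1))|G|/(bh)^d$ blocks. Define
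$$f=f_0+\zeta_0\Big(\frac{L\lambda}\ell\Big)^{1/2}g_h+\Phi,\qquad\Phi(x)=\Big(\frac{c_0}{Nh^d}\Big)^{1/2}\sum_{\nu,\omega}\zeta_{\nu\omega}\varphi_\omega(x/h-b\nu).$$
The $\zeta_{\nu\omega}$ are independent standard normal variables conditioned to lie in $[-a_0,a_0]$, where $a_0$ is large and fixed. In case (I), $\zeta_0$ is an independent random sign. In case (II), $\zeta_0=1$.

The perturbation $f-f_0$ is supported in $\overline G$, has integral zero, and tends to zero uniformly. So $f$ is a density for large $N$. The quantity $|\Phi|_s^2$ is a sum of independent block contributions, each $O(h^d)$. The inner product of $\nabla^s\Phi$ with $\nabla^sg_h$ has mean zero and variance $O(h^d)$. Hence
$$|f-f_0|_s^2\le L(\mathcal E(T)+\varepsilon+\lambda)/\ell+o_P(1).$$
If $\Omega$ is unbounded, we also have $\|\nabla(f-f_0)\|_1=O(h^{s-1})$. With $f_0$ chosen as above, it follows that $\Pr(f\in\mathcal F)\to1$.

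Every $\nabla^nf$ in the support of the prior is within $Ch^q$ of one fixed element of $W$. Project $Y=\nabla^n\hat f$ on the ball of this radius in $W$ about that element. The loss does not increase, and it is now $O(h^{2q})$. Thus the event $f\notin\mathcal F$ contributes $o(h^{2q})$, and it is enough to bound the Bayes risk. With expectations over both the prior and the sample,
$$E\|Y-\nabla^nf\|^2=\|EY-\nabla^nEf\|^2+E\|Y-EY-\nabla^n(f-Ef)\|^2.\tag{10}$$

*Step 3: The blocks.* On a block, $f-Ef=\Phi$, and $Y-EY$ is the $n$th gradient of a spline. Rescale the block to $\Box$. By Pythagoras' theorem and Bessel's inequality, its contribution to the last term of (10) is at least
$$\frac{c_0}{Nh^{2n}}\sum_\omega\Big\{E\zeta_{\nu\omega}^2\,\|(I-\Pi')\nabla^n\varphi_\omega\|^2+\langle y_\omega,\nabla^n\varphi_\omega\rangle^2\,r_{\nu\omega}\Big\}.\tag{11}$$
Here $r_{\nu\omega}$ is the Bayes risk for estimating $\zeta_{\nu\omega}$ from $\alpha$ when all the other coefficients are known.

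To bound $r_{\nu\omega}$, reveal the observations outside the block, together with the sum $S$ of the vectors $B(X_k)=(B_i(X_k))_i$ over the $N_\nu$ observations inside it. These data determine $\alpha$. Since $\int\varphi_\omega=0$, the outside observations and $N_\nu$ are independent of $\zeta_{\nu\omega}$.

Now $N_\nu/(Nc_0b^dh^d)\to1$ in probability, and the rescaled conditional density on the block tends uniformly to $b^{-d}$. Center $S$ at its conditional mean for $\zeta_{\nu\omega}=0$ and divide by $\sqrt{N_\nu}$. By Lemma 6, for each value of $\zeta_{\nu\omega}$ the result converges in total variation to
$$\mathcal N\Big(\zeta_{\nu\omega}\,b^{-d/2}\int_\Box\varphi_\omega B,\ \operatorname{Cov}B(X)\Big),\qquad X\text{ uniform on }\Box.$$
Lemma 6 applies along any sequence of blocks and of values of the other coefficients, so the convergence is uniform in these.

The Fisher information of this Gaussian shift is
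$$\sup_u\frac{(\int\varphi_\omega u)^2}{\int(u-\bar u)^2}=\|\Pi\varphi_\omega\|^2,$$
where $u$ runs over the nonconstant splines of order $m$ on $\Box$ and $\bar u$ is the mean of $u$. The prior is bounded, so the Bayes risks converge to that of the Gaussian shift. As $a_0\to\infty$, the latter tends to $1/(1+\|\Pi\varphi_\omega\|^2)$ and $E\zeta_{\nu\omega}^2\to1$.

Summing (11) over the blocks and using (8), we find that for large $a_0$ and $N$ the blocks contribute at least
$$\frac{(1-\varepsilon)\big(T^{-2q}\mathcal E(T)+D(T)-2\varepsilon\big)}{Nh^{d+2n}}.\tag{12}$$

*Step 4: The function $g_h$.* In case (II), $f_0$ is constant and $EY\in W$. So the first term on the right of (10) is at least
$$(1-\varepsilon)\frac{L\lambda}\ell\Big(\frac h{T_*}\Big)^{2q}.\tag{13}$$

In case (I), reveal all the $\zeta_{\nu\omega}$, the observations outside $O$, and the sum of $B(X_k)$ over the observations in $O$. The outside observations are independent of $\zeta_0$, and the number inside tends to infinity in probability. After translation and scaling, there are only finitely many possibilities for $O_2$ and for the functions $B_i$ on it. We pass to a subsequence on which they are fixed.

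If $\sum a_iB_i$ equals a constant $c$ on $O_2$, then linear independence on the selected cells gives $a_i=c$ for every $B_i$ that meets $O_1$. The sum then equals $c$ on $O_1$ as well. So $B(O)$ lies in the affine hull of $B(O_2)$.

Consider the two laws of $B(X)$ given $X\in O$, for $\zeta_0=\pm1$. Both dominate a fixed multiple of the law induced by the uniform distribution on $O_2$. They have the same mean, because $Ag_h=0$. Along a subsequence their covariances have a common limit, because $\|g_h\|_\infty\to0$.

By Lemma 6, the total variation distance between the two laws of the revealed data tends to zero. The Bayes risk for $\zeta_0$ therefore tends to $1$. So the integral over $O$ contributes at least $1-o(1)$ times (13) to the last term of (10).

In either case, adding (12) and (13) and letting $\varepsilon\to0$ proves (9).

If $\ell=\infty$, the right side of (3) is $(1+o(1))L(h/T_*)^{2q}$. Omit the blocks and replace $L\lambda/\ell$ by $(1-\varepsilon)L$. Steps 2 and 4 then give the lower bound. ■

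## 9. Discussion

Equation (3) separates two costs of working with B-splines. Aliasing raises the variance constant from $D_\infty$ to $D$, and this cost decreases rapidly with the orders of the splines. The grid and the boundary restrict the cutoff to $T\le T_h$. Below that limit, the boundary can be corrected with no first-order cost.

Our results differ in form from those of ref. [4], which expand the error of a single estimator at a fixed density, for each of its derivatives. Our bounds are uniform over a class, but the weights depend on $n$ and $s$, and the best cutoff depends on $L$. We have not studied data-driven choices.

On a bounded domain, adding the constant $(1-\int\hat f_C)/|\Omega|$ makes the estimator integrate to one without increasing its integrated squared bias or variance. The estimator need not be nonnegative, and we have not shown that $\Gamma$ can be supported near the boundary. The lower bound for $r=s$ on a general bounded domain also remains open.

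## Appendix A

### An inequality for the aliased frequencies

Let $0<|\omega|<T\le\pi$. For $k\ne0$ we have $|\xi_k|\ge2\pi-|\omega|>\pi$. Put
$$\mu_k=-\frac{t_0}{t_k}=\frac{T^{2q}-|\omega|^{2q}}{|\xi_k|^{2q}-T^{2q}}>0.$$

**LEMMA A1**
$$\sum_{k\ne0}z_k^2\frac{|\xi_k|^2}{|\omega|^2}\mu_k\le\Big(\frac T\pi\Big)^2,$$
*with strict inequality if $q\ge2$.*

*Proof* By convexity of $t\mapsto t^q$,
$$\mu_k\le\frac{T^2-|\omega|^2}{|\xi_k|^2-T^2}\le\frac{T^2}{\pi^2}\,\frac{\pi^2-|\omega|^2}{|\xi_k|^2-\pi^2},$$
and the first inequality is strict if $q\ge2$. Put $u=z/\|z\|$ and $J=\sum_ku_k^2/(|\xi_k|^2-\pi^2)$. It suffices to show that
$$\sum_k\frac{u_k^2|\xi_k|^2}{|\xi_k|^2-\pi^2}=1+\pi^2J\le0.$$

On the unit cube, the Poincaré inequality states that $\int|\nabla g|^2\ge\pi^2(\int|g|^2-|\int g|^2)$. Applied to $g=\sum y_ke^{\mathrm i\xi_k\cdot x}$, it says that the form
$$\mathcal Q(y,y)=\sum_k(|\xi_k|^2-\pi^2)y_k^2+\pi^2(u\cdot y)^2$$
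is nonnegative. Take $y_k=u_k/(|\xi_k|^2-\pi^2)$, and let $e$ be the unit vector at $k=0$. Then
$$\mathcal Q(y,y)=J(1+\pi^2J),\qquad\mathcal Q(y,e)=u_0(1+\pi^2J),\qquad\mathcal Q(e,e)=|\omega|^2-\pi^2+\pi^2u_0^2.$$
If $1+\pi^2J>0$, then $J\ge0$, and the Cauchy–Schwarz inequality for $\mathcal Q$ gives $u_0^2\le J(|\omega|^2-\pi^2)\le0$. This is impossible. ■

*Proof of Theorems 1 and 6* Write
$$t_0|\omega|^{2n}P=1-\epsilon_P,\qquad t_0|\omega|^{-2s}Q=1-\epsilon_Q,\qquad t_0R=1-\epsilon_R,$$
where
$$\epsilon_P=\sum_{k\ne0}z_k^{2m}\frac{|\omega|^{2n}}{|\xi_k|^{2n}}\mu_k,\qquad\epsilon_Q=\sum_{k\ne0}z_k^{2r}\frac{|\xi_k|^{2s}}{|\omega|^{2s}}\mu_k,\qquad\epsilon_R=\sum_{k\ne0}z_k^{m+r}\mu_k.$$
Let $\theta=|\omega|/(2\pi-|\omega|)<1$. By (1), $|z_k|\le|\omega|/|\xi_k|\le\theta$ for $k\ne0$. Termwise comparison with Lemma A1 gives
$$\epsilon_P\le(T/\pi)^2\theta^{2m},\qquad\epsilon_Q\le(T/\pi)^2\theta^{2(r-s)},\qquad|\epsilon_R|\le(T/\pi)^2\theta^{m+r},$$
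with strict inequalities if $q\ge2$. This proves Theorem 1.

Now let $\tau=(|\omega|/T)^q$ and $\epsilon=(T/\pi)^2\theta^{2\min(m-1,r-s)}$, and suppose that $\epsilon<1$. We have
$$\gamma^{-1}=\frac{1-\epsilon_R+\tau\sqrt{(1-\epsilon_P)(1-\epsilon_Q)}}{1-\tau^2}\ge\frac{1-\epsilon}{1-\tau}.$$
Together with Lemma 2, this gives $1-\tau\le\gamma\le(1-\tau)/(1-\epsilon)$. By (1), $\sum_{k\ne0}z_k^2\le C|\omega|^2$. Therefore
$$1<U\le1+C\epsilon,\qquad1\le U'/|\omega|^{2n}\le1+C\epsilon,$$
with $C$ depending only on $d$. Substitution in (2) proves Theorem 6. The same bounds and dominated convergence give $D(\pi)\to D_\infty(\pi)$ as $m,r\to\infty$. ■

## Appendix B

### The largest admissible cutoff

*Proof of Theorem 5* Part (i) follows from Lemma 1.

On $\mathbb R^d$, part (ii) is Lemma 4 with $T=\pi$. Now let $\Omega$ be fitted, $n=0$ and $m\ge s$. If $Ag=0$, then $|g|_0$ is the distance from $g$ to the splines of order $m$. So (4), applied with the orders $m$ and $r$, bounds both $\rho_h'$ and $\rho''_h$ by $(h/\pi)^s$.

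In part (iii), independence of $h$ follows by dilation. Take $h=1$, $m=s=2$ and $n=1$, and let
$$\mathcal Q(g,u)=\int_0^\infty(g''u''-\pi^2g'u').$$
We must find $g$ with $Ag=0$ and $\mathcal Q(g,g)<0$.

Let $g_0$ vanish on $[1,\infty)$, with $g_0'=(1-x^2)(3-7x^2)$ on $[0,1]$. Direct integration gives
$$\int xg_0=0,\qquad|g_0|_1^2=\frac{128}{45},\qquad|g_0|_2^2=\frac{64}3=\frac{15}2|g_0|_1^2.$$
So $\mathcal Q(g_0,g_0)<0$, and $g_0$ is orthogonal to $B_i$ for all $i\ge0$. The function $\sin\pi x$ is also orthogonal to these, but not to the truncated B-spline $B_{-1}$. Choose $t$ so that $g_0+t\sin\pi x$ is orthogonal to $B_{-1}$.

Let $\chi$ be smooth, compactly supported and equal to $1$ near $0$. Put $u_b=\chi(x/b)\sin\pi x$ and $g_b=g_0+tu_b$. The vector $Ag_b$ has $O(b)$ nonzero entries, each $O(1/b)$. Hence $\|\Psi Ag_b\|_{H^2}=O(b^{-1/2})$.

Since $u_b''(0)=0$, integration by parts gives
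$$\mathcal Q(u_b,g)=-\int_0^\infty(u_b'''+\pi^2u_b')g',\qquad u_b'''+\pi^2u_b'=-\frac{2\pi^2}b\chi'(x/b)\sin\pi x+O(b^{-2}).$$
For large $b$, the last function vanishes on $[0,1]$ and has $L_2$ norm $O(b^{-1/2})$. Thus $\mathcal Q(u_b,g_0)=0$ and $\mathcal Q(u_b,\Psi Ag_b)\to0$. Also $\mathcal Q(u_b,u_b)\to0$ by the Riemann–Lebesgue lemma.

The function $g=g_b-\Psi Ag_b$ therefore has $Ag=0$ and $\mathcal Q(g,g)\to\mathcal Q(g_0,g_0)<0$ as $b\to\infty$. So $\rho_1'>1/\pi$, and $T_h<\pi$. ■
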